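\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\D}{\mathsf D}
\newcommand{\Td}{\mathsf T_{\mathrm d}}
\newcommand{\Ts}{\mathsf T_{\mathrm s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Br}{Br}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gradient Projection onto Learned Historical Subspaces:\\ Federated Learning with Compression Costs Set by the Tail of the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
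In the \texttt{ProjFL} methods of Descours, Deroose and Ramon, a client sends the projection of its gradient onto past directions exactly and compresses the remainder. Their convergence bounds show no gain from this projection. We prove that a suitable projection improves even on the best known rates for general compressors. Each client sends one compressed vector and $2k-1$ projection coefficients per round, and learns its subspace through the compressor itself. With exact gradients, the compression factor then multiplies only the smoothness that remains after the $k$ most curved directions of each client are removed, up to an additive learning cost. The results cover strongly convex, convex and non-convex objectives, unbiased and biased compressors, and stochastic gradients. They require no bound on gradient dissimilarity. Lower bounds for zero-respecting methods show that the new smoothness term is optimal, and that the learning cost is optimal up to a logarithm.
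\end{abstract}

\section{Introduction}

In Federated Learning (FL), $M$ clients train a common model with the help of a server while keeping their data. The task is to
\begin{equation}\label{eq:pb}
\text{minimize } f(w)=\frac1M\sum_{i=1}^M f_i(w)\quad\text{over }\R^d,
\end{equation}
where only client $i$ can evaluate stochastic gradients of $f_i$. When $d$ is large, the messages of the clients are expensive. One can send them less often, by local training, or make them shorter, by compression. This paper concerns compression.

Descours, Deroose and Ramon \cite{DDR} proposed to split a gradient into its projection onto an average of past descent directions, which costs one scalar, and an orthogonal part, which is compressed. Their experiments show savings. Their Theorems 1 and 2, however, bound the orthogonal part by the whole gradient, so the rates are those one would obtain without projecting. They list acceleration and projection onto a higher-dimensional subspace as directions for further work. We pursue both, and quantify what projection onto the past can save.

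\subsection{Main Contributions}

Let $\beta$ be the compression factor and $\Td(L)$ the classical optimal number of exact gradient steps for $L$-smooth objectives. With exact gradients, the leading term of the best published bounds for general compressors is $(1+\beta/\sqrt M)\Td(L)$.

\begin{itemize}
\item \textbf{Algorithm Design:} We give a transmission routine, \texttt{SubSend}, which keeps a shared subspace of dimension at most $2k-1$ built from past compressed messages. We use it in an accelerated method for convex objectives and in a method for non-convex objectives. No uncompressed vector is ever sent.

\item \textbf{Theoretical Guarantees:} Up to an additive $\beta\log(1/\eps)$ term, we replace the bound above by
\[
\Td(L)+\frac{\beta}{\sqrt M}\,\Td(L_\perp)+Mk\,\beta\log\beta .
\]
Here $L_\perp\le L$ is the smoothness left outside an unknown $k$-dimensional subspace, which may differ between clients. For convex quadratics it is the largest of the $(k+1)$-th eigenvalues of the local Hessians. Theorems~\ref{thm:main} and~\ref{thm:biased} also treat noise and biased compressors. In the non-convex case the subspaces may move with the iterate.

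\item \textbf{Lower Bounds:} Neither of the two terms containing $\beta$ can be avoided, apart from the factor $\log\beta$ (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setting} fixes the model and discusses earlier work. The algorithms are in Section~\ref{sec:algs} and the results in Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists limitations and open questions. All proofs are in the appendices.

\section{Setting and State of the Art}\label{sec:setting}

In one \emph{round}, the server broadcasts a message and each client makes at most one call to its gradient oracle. The client then sends at most one compressed vector, $K$ real numbers and $O(1)$ control bits. For $K=1$ this is, up to the control bits, the budget of an iteration of \texttt{ProjFL}. The broadcast is not compressed. We write $T$ for the total number of rounds, including those spent on mini-batches, initialization and learning subspaces. The symbol $\lesssim$ hides absolute constants only.

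\subsection{Compressors}

\paragraph{Unbiased compressors.} These random maps satisfy $\E\Cc(x)=x$ and $\E\|\Cc(x)\|^2\le\beta\|x\|^2$. An example is to keep $s$ random coordinates and rescale them, for which $\beta=d/s$.

\paragraph{Biased compressors.} These satisfy only $\E\|\Cc(x)-x\|^2\le(1-\delta)\|x\|^2$. Keeping the $s$ largest coordinates gives $\delta=s/d$. As in \cite{DDR}, we use nothing about $\Cc$ beyond such moment conditions and the independence of its copies.

\subsection{Algorithm Design}

\paragraph{General compressors.} The analysis in \cite{DDR} assumes $\frac1M\sum_i\|\nabla f_i\|^2\le a+b\|\nabla f\|^2$. Its rates are not accelerated. In its Theorem 1 the variance $\sigma^2$ of the oracle is inflated to $a(\beta-1)+\beta\sigma^2$.

Compressing differences of gradients removes the dissimilarity assumption \cite{DIANA}. With exact gradients, \texttt{ADIANA} \cite{ADIANA}, as analyzed in \cite{HHY}, has leading term $(1+\beta/\sqrt M)\Td(L)$ for convex and strongly convex objectives, and \cite{HHY} proves a matching lower bound. \texttt{MARINA} and \texttt{DASHA} \cite{MARINA,DASHA} attain the same expression for non-convex objectives.

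With noise, \texttt{NEOLITHIC} \cite{NEO} needs the optimal statistical term plus $\beta\Td(L)$ rounds, up to logarithms. For non-convex objectives, the bound for \texttt{M4} \cite{BT} reads, in our model,
\begin{equation}\label{eq:M4}
\Big(1+\frac{\beta}{\sqrt M}+\Big(\frac{\beta^2\sigma^2}{M\eps}\Big)^{1/3}+\frac{\sigma^2}{M\eps}\Big)\Td(L).
\end{equation}
For biased compressors, the bounds in \cite{EF21,EControl,ADEF,NEO} all contain a term of order at least $\Td(L)/\delta$. In each of these results the compression factor multiplies the full smoothness constant.

\paragraph{Methods that use the spectrum.} The methods of \cite{SHR,WSR} adapt the compression to smoothness matrices, which must be known. \texttt{CORE} \cite{CORE} obtains bounds in terms of the trace of the Hessian for one specific compressor, a shared Gaussian sketch, with acceleration for quadratics. These bounds are not directly comparable with ours, where the compressor is arbitrary and the directions are unknown. Directions from earlier rounds are reused in \cite{LBGM,Zheng}. To our knowledge, their analyses do not improve on the rates above.

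\paragraph{Tools.} Our routine combines Frequent Directions \cite{FD} with residual-based sampling \cite{BLVZ}, and is analyzed with a log-determinant potential as in \cite{CMP}. Low-rank approximation with few changes of subspace is also studied in \cite{WZ}. Repeated compression of a remainder comes from \cite{NEO}. The convex method uses the anchor momentum of \cite{Katyusha,ADIANA}. The non-convex method uses the normalized steps of \cite{SPIDER} and a dyadic tree of gradient differences as in \cite{AFKT}. Bias is removed by randomized telescoping \cite{RG}, which was applied to compressors in \cite{ZHL}. The new ingredient is Lemma~\ref{lem:send}, a variance bound for subspaces that are learned through the compressor from noisy, adaptively chosen inputs.

\section{Three New Algorithms}\label{sec:algs}

Fix an integer $k\ge0$ and let $K=\max(2k-1,0)$. We describe the methods for an unbiased compressor. Two auxiliary operations are used.
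\begin{itemize}
\item $g^i(w;B)$ is the average of $B$ fresh stochastic gradients of $f_i$ at $w$. It takes $B$ rounds.
\item $\texttt{Init}(g)$ starts from $h=0$, repeats $h\gets h+\Cc(g-h)/\beta$ for $T_0$ rounds, and returns $h$.
\end{itemize}

\subsection{Algorithm~\ref{alg:send}: \texttt{SubSend}}

Each client shares with the server its own positive semidefinite matrix $H$ of rank at most $K$, initially zero. We call $H$ the memory; storing it takes $O(Kd)$ numbers. Its range lies in the span of the past messages of that client.

To transmit $x$, the client sends the coordinates of the projection of $x$ onto this range and compresses the remainder. With a probability that grows with the remainder, it first \emph{refreshes} the memory, while the other clients wait. Below, $(\cdot)_+$ sets negative eigenvalues to zero, and $\lambda_{K+1}$ is the $(K+1)$-th largest eigenvalue (zero if $d\le K$). Control bits tell the server which branch is taken and when the loop ends.

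\begin{algorithm}[ht]
\caption{$\texttt{SubSend}(x,B,\pi)$, with weight $\pi>0$ and budget $\Theta>0$}\label{alg:send}
\begin{algorithmic}[1]
\State If $k=0$, set $\bar x=0$ and go to line~\ref{ln:last}.
\State Let $P$ be the orthogonal projector onto the range of $H$, and $\theta^2=\Theta B/(6K\pi\beta\log\beta)$.
\State $\bar x=Px$ and $p=\min\{1,\|x-Px\|^2/\theta^2\}$.
\If{a coin with success probability $p$ succeeds} \Comment{Refresh}
\State $u=x/(\theta\sqrt p)$ and $\tilde u=Pu$. Send the coordinates of $Pu$.
\While{$\|u-\tilde u\|>1/8$}
\State Send $\mathsf M=\Cc(u-\tilde u)$ and set $\tilde u\gets\tilde u+\mathsf M/\beta$.
\EndWhile
\State $H\gets(H+\tilde u\tilde u^\top-sI)_+$, where $s=\lambda_{K+1}(H+\tilde u\tilde u^\top)$.
\State If $p=1$, set $\bar x\gets\theta\tilde u$.
\EndIf
\State If $p<1$, send the coordinates of $\bar x$ in the range of $P$ along with the next message.
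\State\label{ln:last} Send $B$ independent compressions of $x-\bar x$. \Return $\hat x=\bar x+\frac1B\sum_{l=1}^B\Cc_l(x-\bar x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm~\ref{alg:acc}: \texttt{SubFL+Acc}}

For convex objectives we run epochs of $n$ accelerated steps. During epoch $j$, each client transmits the difference between its gradient and a shared estimate $h_j^i$ of its gradient at an anchor point $x_j$. The parameters are given in Appendix~\ref{app:convex}.

\begin{algorithm}[ht]
\caption{\texttt{SubFL+Acc}}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_0=v_0=z=w_0$, $\gamma=1+2\mu A_0$, $\tilde g_0^i=g^i(w_0;B)$, $h_0^i=\texttt{Init}(\tilde g_0^i)$.
\For{$j=0,\dots,N-1$}
\State $W_j=A_j+A_j/n+a_j$.
\For{$t=1,\dots,n$}
\State $y_t=\big(A_jv_{t-1}+(A_j/n)x_j+a_jz\big)/W_j$.
\State Each client: $\D^i=h_j^i+\texttt{SubSend}\big(g^i(y_t;B)-h_j^i,\,B,\,q_j\big)$.
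\State $\D=\frac1M\sum_i\D^i$ and $z^+=(\gamma z+a_j\mu y_t-a_j\D)/(\gamma+a_j\mu)$.
\State $v_t=y_t+a_j(z^+-z)/W_j$, then $z\gets z^+$ and $\gamma\gets\gamma+a_j\mu$.
\EndFor
\State Draw $x_{j+1}$ uniformly from $v_1,\dots,v_n$. Set $v_0\gets(A_jv_n+b_jx_{j+1})/A_{j+1}$.
\State Each client: $\tilde g_{j+1}^i=g^i(x_{j+1};B)$ and $h_{j+1}^i=h_j^i+\texttt{SubSend}(\tilde g_{j+1}^i-h_j^i,\,nB,\,n^2q_j)$.
\EndFor
\State \Return $w^{\rm out}=x_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm~\ref{alg:tree}: \texttt{SubFL+Tree}}

For non-convex objectives we take $N$ steps of length $\eta$. They are split into phases of $\lfloor r/\eta\rfloor+1$ steps, the last phase being possibly shorter. All queries of a phase therefore lie within distance $r$ of its first iterate. If $r=\infty$ there is one phase.

Steps are indexed from $0$ within a phase. The level $l(t)$ is the largest $l\le J$ such that $2^l$ divides $t$, and $t^-=t-2^{l(t)}$ for $t\ge1$. The parameters are given in Appendix~\ref{app:nonconvex}.

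\begin{algorithm}[ht]
\caption{\texttt{SubFL+Tree}}\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $w=w_0$.
\For{each phase, of length $N'$}
\State Reset all memories to zero and set $\Theta=MN'\eps$.
\For{$t=0,\dots,N'-1$, with $l=l(t)$}
\State Each client computes $g_t^i=g^i(w;B_l)$ and
\Statex \hspace{4em}$\D_t^i=\begin{cases}\texttt{Init}(g_0^i)&\text{if }t=0,\\ \D_{t^-}^i+\texttt{SubSend}(g_t^i-g_{t^-}^i,\,B_l,\,2^l)&\text{if }t\ge1,\ l<J,\\ \D_{t^-}^i+\texttt{SubSend}(g_t^i-\D_{t^-}^i,\,B_l,\,2^l)&\text{if }t\ge1,\ l=J.\end{cases}$
\State $\D_t=\frac1M\sum_i\D_t^i$ and $w\gets w-\eta\D_t/\|\D_t\|$, with no move if $\D_t=0$.
\EndFor
\EndFor
\State Among all $N$ steps, keep those for which $\|\D_t\|$ is at most twice its average.
\State \Return the query point $w^{\rm out}$ of one of them, drawn uniformly.
\end{algorithmic}
\end{algorithm}

\section{Theoretical convergence results}\label{sec:results}

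We begin with the two quantities that govern the cost of compression. Let $\xi^i(w)$ be the noise of the oracle of client $i$ at $w$, with variance at most $\sigma^2$. Given a subspace $S_i\subset\R^d$, let $Q_i$ be the orthogonal projector onto $S_i^\perp$.

\begin{definition}[Tail constants, convex case]\label{def:convex}
Numbers $L_\perp\in[0,L]$ and $\sigma_\perp\in[0,\sigma]$ are tail constants of order $k$ if there are subspaces $S_1,\dots,S_M$ of dimension at most $k$ such that, for all $i$, $w\in\R^d$ and $v\in S_i^\perp$,
\[
f_i(w+v)\le f_i(w)+\langle\nabla f_i(w),v\rangle+\frac{L_\perp}2\|v\|^2,\qquad \E\|Q_i\xi^i(w)\|^2\le\sigma_\perp^2 .
\]
\end{definition}

\begin{definition}[Tail constants, non-convex case]\label{def:nonconvex}
Numbers $L_\perp\in[0,L]$ and $\sigma_\perp\in[0,\sigma]$ are tail constants of order $k$ at scale $r\in(0,\infty]$ if the following holds. For every closed ball of radius $r$ there are subspaces $S_1,\dots,S_M$ of dimension at most $k$, depending on the ball, such that for all $x,y$ in the ball
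\[
\frac1M\sum_{i=1}^M\|Q_i(\nabla f_i(x)-\nabla f_i(y))\|^2\le L_\perp^2\|x-y\|^2,\qquad \max_i\E\|Q_i\xi^i(x)\|^2\le\sigma_\perp^2 .
\]
\end{definition}

These definitions exclude no problem, since $(L_\perp,\sigma_\perp)=(L,\sigma)$ is always admissible below, with $r=\infty$. The algorithms use the constants but not the subspaces.

\subsection{On unbiased compressors}

We work under two assumptions.
\begin{itemize}
\item[\textsc{h1}] Every compression uses an independent copy of a random map $\Cc$ with $\E\Cc(x)=x$ and $\E\|\Cc(x)\|^2\le\beta\|x\|^2$. Increasing $\beta$ if needed, we take $\beta\ge2$.
\item[\textsc{h2}] Every oracle call of client $i$ at $w$ returns $\nabla f_i(w)+\xi^i(w)$, using a copy of the random field $\xi^i$ that is independent of everything else. Moreover $\E\xi^i(w)=0$ and $\E\|\xi^i(w)\|^2\le\sigma^2$.
\end{itemize}
Both are assumed in \cite{DDR}. Their remaining assumption, on gradient dissimilarity, is dropped. Heterogeneity enters only through the logarithm of a number $G^2\ge\sigma^2+\frac1M\sum_i\|\nabla f_i(w_0)\|^2$, where $w_0$ is the deterministic starting point.

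\begin{theorem}\label{thm:main}
Assume \textup{\textsc{h1}--\textsc{h2}} and let $k\ge0$. In each of the following cases the stated accuracy $\eps>0$ is reached, with $K=\max(2k-1,0)$ scalars per client and round, in a number of rounds satisfying
\begin{equation}\label{eq:main}
\E T\lesssim \Td(L)+\Ts(\sigma^2)+\frac{\beta}{\sqrt M}\Td(L_\perp)+\sqrt{\beta\,\Td(L)\,\Ts(\sigma_\perp^2)}+\mathsf P\,\beta\,(Mk\log\beta+\Lambda).
\end{equation}
\begin{enumerate}
\item Let each $f_i$ be convex and $L$-smooth, with tail constants as in Definition~\ref{def:convex}. Let $f$ be $\mu$-strongly convex with minimizer $w^*$, let $\|w_0-w^*\|\le R$, and let $\eps\le\mu R^2/2$. Then Algorithm~\ref{alg:acc} achieves $\E f(w^{\rm out})-f^*\le\eps$, with
\[
\Td(\ell)=\sqrt{\frac\ell\mu}\log\frac{\mu R^2}\eps,\quad \Ts(v)=\frac v{M\mu\eps},\quad \mathsf P=1,\quad \Lambda=\log\Big(2+\frac{LR^2+G^2/L}{\eps}\Big).
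\]
\item Let each $f_i$ be as in item 1, let $f$ have a minimizer within distance $R$ of $w_0$, and let $\eps\le LR^2$. Then Algorithm~\ref{alg:acc} with $\mu=0$ achieves $\E f(w^{\rm out})-f^*\le\eps$, with $\mathsf P$ and $\Lambda$ as in item 1 and
\[
\Td(\ell)=\sqrt{\frac{\ell R^2}\eps},\qquad \Ts(v)=\frac{vR^2}{M\eps^2}.
\]
\item Let $\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$, which holds if each $f_i$ is $L$-smooth. Take tail constants as in Definition~\ref{def:nonconvex}. Let $f(w_0)-\inf f\le\Delta$ and $\eps\le L\Delta$. Then Algorithm~\ref{alg:tree} achieves $\E\|\nabla f(w^{\rm out})\|^2\le\eps$, with
\[
\Td(\ell)=\frac{\ell\Delta}\eps,\quad \Ts(v)=\frac{vL\Delta}{M\eps^2},\quad \mathsf P=1+\frac{\Delta}{r\sqrt\eps},\quad\Lambda=\log\Big(2+\frac{L\Delta+G^2}{\eps}\Big).
\]
\end{enumerate}
\end{theorem}

The first two terms of \eqref{eq:main} are the classical rate without compression. The next two vanish with the tail constants. The cost $Mk\beta\log\beta$ of learning fixed subspaces depends neither on the accuracy nor on the condition number.

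\begin{remark}[Comparison with earlier rates]
For $k=0$ and $r=\infty$, the bound is already at least as good as those of Section~\ref{sec:setting} for \texttt{ADIANA}, \texttt{MARINA}, \texttt{NEOLITHIC} and \texttt{M4}, up to the additive term $\beta\Lambda$. For \eqref{eq:M4}, use $\sqrt{\beta x}\le\max\{(\beta^2x)^{1/3},x\}$. A square-root term of this form appears for homogeneous data in \cite{Shadow}.

For $k\ge1$ and $L_\perp\ll L$ the bound goes beyond them. With exact gradients and fixed subspaces, it is smaller by a factor of order $\beta/\sqrt M$ as soon as
\[
\Td(L_\perp)\le\frac{\sqrt M}{\beta}\Td(L)\qquad\text{and}\qquad\Td(L)\ge\beta(Mk\log\beta+\Lambda).
\]
In this regime, compression changes the number of rounds only by a constant factor.
\end{remark}

Three examples show how the tail constants can be evaluated.
\begin{itemize}
\item \textbf{One scalar.} If $0\preceq\nabla^2f_i\preceq\Sigma_i\preceq LI$, the top eigenvectors of $\Sigma_i$ give $L_\perp=\max_i\lambda_{k+1}(\Sigma_i)$. For $k=1$ we send one scalar, like \texttt{ProjFL}, and the second eigenvalue replaces the first.

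\item \textbf{Linear models.} Let $f_i(w)=\E\,\mathsf L(y,\langle x,w\rangle)$, with $\|x\|\le1$ and a loss whose second derivative lies in $[0,1]$, as in logistic regression. Then $\Sigma_i=\E xx^\top$ has trace at most $1$. Hence $L=1$ and $L_\perp=1/(k+1)$ are admissible for \emph{every} data distribution. With exact gradients and $k=\lfloor(R^2/\eps)^{1/3}/M\rfloor$, item 2 gives
\[
\E T\lesssim(R^2/\eps)^{1/2}+\beta\log\beta\,(R^2/\eps)^{1/3}+\beta\Lambda .
\]
The term $\beta(R^2/\eps)^{1/2}/\sqrt M$ of \cite{HHY} has disappeared.

\item \textbf{Moving eigenvectors.} Suppose each $\nabla^2f_i$ is $L_2$-Lipschitz and has at most $k$ eigenvalues of modulus above $\ell$ at every point. The eigenvectors at the center of each ball give $L_\perp=\min\{L,\ell+L_2r\}$ in Definition~\ref{def:nonconvex}. No global subspace is needed.
\end{itemize}

\textbf{On the proof of Theorem~\ref{thm:main}.} Summed over a run, the variance of \texttt{SubSend} is that of an unbiased compressor whose input has been shrunk by a factor $\beta$ along $S_i$. This holds for every fixed $S_i$ of dimension at most $k$. Each refresh raises $\log\det(I+H)$ enough to pay for its expected duration, and truncation lowers this potential only in proportion to the energy outside $S_i$. The rest of the proof bounds the inputs of \texttt{SubSend} in the shrunken norm; see Appendix~\ref{app:main}.

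\subsection{On biased compressors}

We now replace \textsc{h1} by the assumption of \cite[Theorem 2]{DDR}.
\begin{itemize}
\item[\textsc{h1}$'$] Every compression uses an independent copy of a possibly deterministic map $\Cc$ with $\E\|\Cc(x)-x\|^2\le(1-\delta)\|x\|^2$, where $0<\delta\le1$.
\end{itemize}

\begin{theorem}\label{thm:biased}
Under \textup{\textsc{h1}$'$} and \textup{\textsc{h2}}, all three items of Theorem~\ref{thm:main} hold with $\beta=4/\delta$, when the algorithms use the map $\Cc'$ of Appendix~\ref{app:biased}. Each message consists of one output of $\Cc$ and at most $K+1$ scalars. Preparing it takes $2/\delta$ local evaluations of $\Cc$ on average.
\end{theorem}

The lower bound $\Td(L)/\delta$ of \cite{NEO} is not contradicted, because there the compressors of different clients may share their randomness.

\subsection{On optimality}

Let $w_0=0$. The server \emph{knows} a coordinate once it is non-zero in a compressed vector that the server has received. A client knows these coordinates, and those that are non-zero in its own past gradients. A method is \emph{zero-respecting} if its queries, its inputs to $\Cc$ and its output are supported on coordinates known to the party that forms them.

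In this model the compressor is applied once per message, to an input chosen before its randomness is drawn, and $T$ is a stopping time. Any number of scalars may be exchanged. Algorithms~\ref{alg:acc} and~\ref{alg:tree} are zero-respecting, and so is \texttt{ProjFL}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Consider any item of Theorem~\ref{thm:main}, with $M,k,\beta\ge2$, $\sigma=0$, $r=\infty$, $0<L_\perp\le L$ and $\Td(L_\perp)\ge C\sqrt M$. In item 1 assume also $L_\perp\ge2\mu$ and $\eps\le\mu R^2/64$. Then there are a problem satisfying the hypotheses of that item and a compressor satisfying \textup{\textsc{h1}} for which every zero-respecting method of accuracy $\eps$ has
\begin{equation}\label{eq:lower}
\E T\ge c\,\beta\Big(\frac{\Td(L_\perp)}{\sqrt M}+\min\Big\{Mk,\frac{\Td(L)}{\sqrt M}\Big\}\Big).
\end{equation}
\end{theorem}

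\begin{remark}
In this setting, apply Theorem~\ref{thm:main} with order $k$ or order $0$, whichever is better. The result is of order at most $\Td(L)+\beta\Lambda$ plus $\log\beta$ times the right-hand side of \eqref{eq:lower}. Apart from $\beta\Lambda$, our methods therefore either attain the uncompressed rate $\Td(L)$ or are optimal up to $\log\beta$. The case $L_\perp=L$ shows that a finer parameter than $L$ is needed to improve on $\beta\Td(L)/\sqrt M$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

Projection onto a subspace learned from past messages provably lowers the cost of compression, for arbitrary compressors and heterogeneous data. The full smoothness constant is replaced by its tail, at a learning cost that is nearly unavoidable.

The guarantees are for new algorithms built on the idea of \cite{DDR}, not for the original iteration. They bound the expected number of rounds and require the problem constants. They do not exploit similarity between clients, so the bounds of \cite{DDR} can be smaller when their constant $a$ and the noise are very small. We report no experiments.

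Three questions remain open. First, we do not know whether the square-root term in \eqref{eq:main}, the factor $\log\beta$ or the factor $\mathsf P$ can be improved. Second, we do not claim that $\Td(L)$ is necessary when $L_\perp\ll L$; cutting-plane methods can avoid it on convex problems of low dimension. Third, it would be useful to adapt to unknown tail constants and to compress the broadcast as well.

\appendix
\bigskip
\noindent Appendices~\ref{app:main}, \ref{app:biased} and~\ref{app:lower} prove Theorems~\ref{thm:main}, \ref{thm:biased} and~\ref{thm:lower}, respectively.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to reach accuracy $O(\eps)$, because dividing $\eps$ by a constant changes \eqref{eq:main} by a constant factor. Write $\Eb X^i=\frac1M\sum_i\E X^i$. Given subspaces $S_i$ of dimension at most $k$, define the Euclidean norms
\[
|x|_i^2=\|Q_ix\|^2+\beta^{-2}\|x-Q_ix\|^2\le\|x\|^2,
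\]
and put $\tilde\sigma^2=\sigma_\perp^2+\sigma^2/\beta^2$. For the subspaces of Definition~\ref{def:convex} or~\ref{def:nonconvex}, and $w$ in the relevant ball in the second case,
\begin{equation}\label{eq:noise}
\E|g^i(w;B)-\nabla f_i(w)|_i^2\le\tilde\sigma^2/B .
\end{equation}
Expanding the square and using \textsc{h1} gives
\begin{equation}\label{eq:contract}
\E\|x-\Cc(x)/\beta\|^2\le(1-1/\beta)\|x\|^2,\qquad\text{hence}\qquad \E\|\texttt{Init}(g)-g\|^2\le e^{-T_0/\beta}\,\E\|g\|^2 .
\end{equation}

\begin{lemma}\label{lem:send}
Assume \textup{\textsc{h1}}. Starting from zero memories, let all clients perform a fixed finite sequence of calls $\hat x_c^i=\textup{\texttt{SubSend}}(x_c^i,B_c,\pi_c)$. Let $B_c$, $\pi_c$ and $\Theta$ be deterministic. Let the inputs be square integrable and determined before the randomness of call $c$ is drawn. For any fixed subspaces $S_i$ of dimension at most $k$, set
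\[
\zeta_c^i=\hat x_c^i-x_c^i,\qquad \Ec=18\beta\sum_c\frac{\pi_c}{B_c}\,\Eb|x_c^i|_i^2+\Theta .
\]
\begin{enumerate}
\item Given everything that precedes line~\ref{ln:last} of call $c$, the errors $\zeta_c^1,\dots,\zeta_c^M$ are independent and centered.
\item $\sum_c\pi_c\,\Eb\|\zeta_c^i\|^2\le\Ec$.
\item The expected total number of rounds spent in refreshes is at most $42\,MK\beta\log\beta\cdot\Ec/\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \textsc{h1}. If $k=0$, then $|\cdot|_i=\|\cdot\|$ and there is no refresh, so the other items follow too. Let $k\ge1$, so that $K+1=2k$. Fix a client and drop its index.

\medskip\noindent\textbf{Step 1: a pathwise inequality.} Sums in this step run over the refreshes. At a refresh put $\varrho=\|u-Pu\|$. The definition of $p$ gives $\varrho\ge1$. Since $\|u-\tilde u\|\le1/8$ after the loop, we have $\|\tilde u-P\tilde u\|\ge7\varrho/8$.

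Let $H'=H+\tilde u\tilde u^\top$. From $(I+H)^{-1}\succeq I-P$ and concavity of the logarithm,
\[
\log\det(I+H')-\log\det(I+H)=\log\big(1+\tilde u^\top(I+H)^{-1}\tilde u\big)\ge\tfrac{49}{64}\log(1+\varrho^2).
\]

If $s=0$, the new memory is $H'$. If $s>0$, then $H'$ has rank exactly $2k$ and the new memory is $H'-sP'$, where $P'$ projects onto the range of $H'$. This subtraction lowers the log-determinant by at most $2ks$. It lowers $\tr(QH')$ by $s\tr(QP')\ge ks$, because $\tr((I-Q)P')\le\dim S\le k$. The final memory $H_{\rm f}$ satisfies $\tr(QH_{\rm f})\ge0$, so
\[
k\sum s\le\sum\|Q\tilde u\|^2 .
\]

Next, $\log(1+z)\le\beta^{-2}z+2\log\beta$ for $z\ge0$. As $H_{\rm f}$ has rank at most $K$ and trace at most $\sum\|\tilde u\|^2$,
\[
\log\det(I+H_{\rm f})\le\beta^{-2}\sum\|\tilde u\|^2+2K\log\beta .
\]
The last three displays give
\[
\tfrac{49}{64}\sum\log(1+\varrho^2)\le\sum\big(2\|Q\tilde u\|^2+\beta^{-2}\|\tilde u\|^2\big)+2K\log\beta\le3\sum|\tilde u|^2+2K\log\beta .
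\]
Finally $3|\tilde u|^2\le6|u|^2+\frac3{32}$, and $\frac3{32}\le\frac{17}{64}\log(1+\varrho^2)$ because $\varrho\ge1$. Therefore
\begin{equation}\label{eq:path}
\sum\log(1+\varrho^2)\le12\sum|u|^2+4K\log\beta .
\end{equation}

\noindent\textbf{Step 2: the variance.} Call $c$ has a refresh with conditional probability $p_c$, and then $|u|^2=|x_c|^2/(\theta_c^2p_c)$. Taking expectations in \eqref{eq:path},
\begin{equation}\label{eq:Z}
\E\sum\log(1+\varrho^2)\le\tfrac23Z,\qquad Z:=18\sum_c\frac{\E|x_c|^2}{\theta_c^2}+6K\log\beta .
\end{equation}
Each refresh contributes at least $\log2>2/3$ to the left-hand side. Hence $\sum_c\E p_c\le Z$.

In line~\ref{ln:last} we have $\|x_c-\bar x_c\|^2\le\theta_c^2p_c$. Indeed, equality holds if $p_c<1$, and the left-hand side is at most $\theta_c^2/64$ if $p_c=1$. By \textsc{h1} and the choice of $\theta_c$,
\[
\sum_c\pi_c\E\|\zeta_c\|^2\le\sum_c\frac{\pi_c\beta\theta_c^2}{B_c}\,\E p_c\le\frac{\Theta Z}{6K\log\beta}.
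\]
The average of $Z$ over the clients equals $6K\log\beta\cdot\Ec/\Theta$. This proves item 2.

\medskip\noindent\textbf{Step 3: the duration.} Condition on the start of a refresh, and let $\tau\ge1$ be its number of rounds. The coordinates of $Pu$ travel with its first message. Apply \eqref{eq:contract} and Markov's inequality to the loop continued forever. This gives $\mathbb P(\tau>t)\le64\varrho^2(1-1/\beta)^t$, so
\[
\E\tau\le1+\beta\log(64\varrho^2)+\beta\le10\beta\log(1+\varrho^2).
\]
By \eqref{eq:Z}, the client spends at most $7\beta Z$ rounds in refreshes on average. Summing over the clients proves item 3.
\end{proof}

We always have $\|x-\bar x\|\le\|x\|$ in line~\ref{ln:last}, and the gradients are Lipschitz. By induction, all inputs in Algorithms~\ref{alg:acc} and~\ref{alg:tree} are square integrable. In particular $\Ec<\infty$ below.

\subsection{Proof of Theorem~\ref{thm:main}: convex case}\label{app:convex}

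We prove items 1 and 2 together, with $\mu=0$ in item 2. Put $\tilde L=L_\perp+L/\beta^2$, $\bar A=R^2/\eps$, and
\begin{gather*}
B=\min\Big\{\lfloor\beta\rfloor,\,1+\Big\lfloor\sqrt{\beta\Ts(\sigma_\perp^2)/\Td(L)}\Big\rfloor\Big\},\qquad n=\lceil1152\beta/B\rceil,\qquad m=nB,\\
\lambda=\frac{16L}{n^2}+\frac{6\tilde L}M,\qquad V=\frac4{mM}\Big(\sigma^2+\frac{576\beta\tilde\sigma^2}B\Big),\\
\Theta=MR^2,\qquad T_0=\big\lceil\beta\log\big(2+G^2/(LR)^2\big)\big\rceil .
\end{gather*}
Starting from $A_0=1/L$, define $\Gamma_j=1+2\mu A_j$ and
\[
b_j=\min\Big\{A_j,\ \sqrt{\frac{A_j\Gamma_j}\lambda},\ \frac{\eps\Gamma_j}V\sqrt{\frac{\bar A}{A_j}}\Big\},\quad A_{j+1}=A_j+b_j,\quad a_j=\frac{2b_j}n,\quad q_j=\frac{a_j^2}{\Gamma_j}.
\]
The third entry of the minimum is omitted if $V=0$. Let $N$ be the first index with $A_N\ge\bar A$. Then $A_N\le2\bar A$.

These choices imply
\begin{equation}\label{eq:params}
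4Lq_j\le A_j,\qquad \frac{864\beta n\tilde L}{BM}q_j\le\frac{A_j}2,\qquad q_{j+1}\le4q_j,\qquad V\sum_{j<N}\frac{b_j^2}{\Gamma_j}\le4R^2 .
\end{equation}
The first two follow from $q_j\le4A_j/(n^2\lambda)$ and $m\ge1152\beta$. For the third, $b_j^2/\Gamma_j$ is the minimum of $A_j^2/\Gamma_j$, $A_j/\lambda$ and $\eps^2\bar A\Gamma_j/(V^2A_j)$. None of these grows by more than a factor $4$ in one epoch, since $A_j\le A_{j+1}\le2A_j$. The left-hand side of the fourth is at most
\[
\eps\sqrt{\bar A}\sum_{j<N}\frac{b_j}{\sqrt{A_j}}\le(1+\sqrt2)\,\eps\sqrt{\bar A}\sum_{j<N}\big(\sqrt{A_{j+1}}-\sqrt{A_j}\big)\le4R^2 .
\]

Let $F=f-f^*$ and $\Br(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We will use
\begin{equation}\label{eq:coco}
\frac1M\sum_{i=1}^M|\nabla f_i(x)-\nabla f_i(y)|_i^2\le2\tilde L\,\Br(x,y).
\end{equation}
To prove it, let $\phi(x)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge0$. By Definition~\ref{def:convex}, for all $t>0$,
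\[
0\le\phi\big(x-tQ_i\nabla\phi(x)\big)\le\phi(x)-(t-L_\perp t^2/2)\|Q_i\nabla\phi(x)\|^2 .
\]
Optimizing over $t$ gives $\|Q_i\nabla\phi(x)\|^2\le2L_\perp\phi(x)$. In the same way $\|\nabla\phi(x)\|^2\le2L\phi(x)$. Combining these bounds and averaging over $i$ gives \eqref{eq:coco}.

\medskip\noindent\textbf{Step 1: one epoch.} Consider step $t$ of epoch $j$. Write $A,a,W,y$ for $A_j,a_j,W_j,y_t$. Let $\gamma^+=\gamma+a\mu$, $\nu_t=\D-\nabla f(y)$ and $\mathsf l(u)=F(y)+\langle\nabla f(y),u-y\rangle$. During the epoch, $\gamma$ increases from $\Gamma_j$ to $\Gamma_{j+1}$.

Since $Wv_t=Av_{t-1}+(A/n)x_j+az^+$ and $\mathsf l\le F$,
\begin{equation}\label{eq:one}
WF(v_t)\le AF(v_{t-1})+\frac An\big(F(x_j)-\Br(x_j,y)\big)+a\,\mathsf l(z^+)+W\Br(v_t,y).
\end{equation}
The point $z^+$ minimizes the $\gamma^+$-strongly convex function $u\mapsto a\langle\D,u\rangle+\frac{a\mu}2\|u-y\|^2+\frac\gamma2\|u-z\|^2$. Compare its values at $z^+$ and $w^*$, and use $\mathsf l(w^*)+\frac\mu2\|w^*-y\|^2\le0$. This gives
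\begin{equation}\label{eq:two}
a\,\mathsf l(z^+)\le\frac\gamma2\|z-w^*\|^2-\frac{\gamma^+}2\|z^+-w^*\|^2-\frac\gamma2\|z^+-z\|^2+a\langle\nu_t,w^*-z^+\rangle .
\end{equation}
By Young's inequality, $a\langle\nu_t,z-z^+\rangle\le q_j\|\nu_t\|^2+\frac\gamma4\|z^+-z\|^2$. By smoothness and \eqref{eq:params},
\[
\Big(W+\frac An\Big)\Br(v_t,y)\le\frac{La^2}{W}\|z^+-z\|^2\le\frac\gamma4\|z^+-z\|^2 .
\]
Inserting these two bounds and \eqref{eq:two} into \eqref{eq:one},
\begin{multline}\label{eq:step}
WF(v_t)+\frac{\gamma^+}2\|z^+-w^*\|^2+\frac An\big(\Br(x_j,y_t)+\Br(v_t,y_t)\big)\\
\le AF(v_{t-1})+\frac AnF(x_j)+\frac\gamma2\|z-w^*\|^2+a\langle\nu_t,w^*-z\rangle+q_j\|\nu_t\|^2 .
\end{multline}
The inner product has mean zero, by \textsc{h2} and item 1 of Lemma~\ref{lem:send}. Define
\[
\Psi_j=\E\Big[A_j\big(F(v_0)+F(x_j)\big)+\frac{\Gamma_j}2\|z-w^*\|^2\Big],\qquad \chi_j=\frac1n\sum_{t=1}^n\E\big[\Br(x_j,y_t)+\Br(v_t,y_t)\big],
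\]
where $\Psi_j$ is evaluated after $j$ complete epochs, and $\chi_j$ in epoch $j$. Since $x_{j+1}$ is uniform among the $v_t$ and $na=2b_j$,
\[
\E\sum_{t=1}^n\big(WF(v_t)-AF(v_{t-1})\big)=\E\big[AF(v_n)+b_jF(x_{j+1})+A_{j+1}F(x_{j+1})-AF(v_0)\big].
\]
By convexity, $AF(v_n)+b_jF(x_{j+1})$ is at least $A_{j+1}$ times the value of $F$ at the next $v_0$. Summing \eqref{eq:step} over $t$ therefore gives $\Psi_{j+1}+A_j\chi_j\le\Psi_j+q_j\sum_t\E\|\nu_t\|^2$.

Apply Lemma~\ref{lem:send} to all the calls of the run. Its item 1 gives $\E\|\nu_t\|^2\le\sigma^2/(MB)+\Eb\|\zeta^i\|^2/M$, where $\zeta^i$ is the error of the call at that step. Also $\Psi_0\le\frac52R^2$, since $F(w_0)\le LR^2/2$ and $\Gamma_0\le3$. By item 2,
\begin{equation}\label{eq:lyap}
\Psi_N+\sum_{j<N}A_j\chi_j\le\frac52R^2+\frac{n\sigma^2}{MB}\sum_{j<N}q_j+\frac\Ec M .
\end{equation}

\noindent\textbf{Step 2: the inputs.} Let $e_j=\Eb\|h_j^i-\tilde g_j^i\|^2$. By \eqref{eq:contract}, $e_0\le L^2R^2$. For $j\ge1$, $h_j^i-\tilde g_j^i$ is the error of the last call of epoch $j-1$. Item 2 of Lemma~\ref{lem:send} thus gives $\sum_{j<N}n^2q_je_{j+1}\le\Ec$.

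Each input in epoch $j$ is a sum of four terms: a difference of true gradients, two sampling errors, and $\tilde g_j^i-h_j^i$. By \eqref{eq:noise} and \eqref{eq:coco},
\begin{align*}
\frac1n\sum_{t=1}^n\Eb|g^i(y_t;B)-h_j^i|_i^2&\le4\big(2\tilde L\chi_j+2\tilde\sigma^2/B+e_j\big),\\
\Eb|\tilde g_{j+1}^i-h_j^i|_i^2&\le4\big(4\tilde L\chi_j+2\tilde\sigma^2/B+e_j\big).
\end{align*}
In the second line we split $\nabla f_i(v_t)-\nabla f_i(x_j)$ at $\nabla f_i(y_t)$ and averaged over the choice $x_{j+1}=v_t$. As $n^2/m=n/B$,
\[
\Ec\le\frac{72\beta n}B\sum_{j<N}q_j\Big(6\tilde L\chi_j+\frac{4\tilde\sigma^2}B+2e_j\Big)+\Theta .
\]
We have $144\beta n/B\le n^2/8$, $q_{j+1}\le4q_j$ and $n^2q_0\le4/L^2$. So the terms containing $e_j$ sum to at most $R^2/2+\Ec/2$. Move $\Ec/2$ to the left and use \eqref{eq:params}:
\begin{equation}\label{eq:Ebound}
\frac\Ec M+\frac{n\sigma^2}{MB}\sum_{j<N}q_j\le\frac12\sum_{j<N}A_j\chi_j+V\sum_{j<N}\frac{b_j^2}{\Gamma_j}+3R^2\le\frac12\sum_{j<N}A_j\chi_j+7R^2 .
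\end{equation}
With \eqref{eq:lyap}, this gives $\Psi_N+\frac12\sum_jA_j\chi_j\le10R^2$. Hence $\E F(x_N)\le10\eps$. Returning to \eqref{eq:Ebound}, we also get $\Ec\le17\Theta$.

\medskip\noindent\textbf{Step 3: counting rounds.} By item 3 of Lemma~\ref{lem:send}, refreshes take $O(Mk\beta\log\beta)$ rounds on average. Initialization takes $B+T_0\lesssim\beta\Lambda$ rounds. Each epoch takes at most $4m$ further rounds, and $m\le1153\beta$.

Let $\alpha=2^l/L<\bar A$ with $l\ge0$ an integer. By the definition of $b_j$, the number of epochs with $A_j\in[\alpha,2\alpha)$ is at most
\[
2+\sqrt{\frac{\lambda\alpha}{1+\mu\alpha}}+\frac V\eps\,\frac{\alpha}{1+\mu\alpha}\sqrt{\frac{2\alpha}{\bar A}} .
\]
Sum over $l$, using $\alpha/(1+\mu\alpha)\le\min\{\alpha,1/\mu\}$. In both items this gives $N\lesssim\Lambda+\Td(\lambda)+\Ts(MV)$. Since $m^2\lambda\lesssim B^2L+\beta^2L_\perp/M$ and $mMV\lesssim\sigma^2+\beta\sigma_\perp^2/B$,
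\[
mN\lesssim\beta\Lambda+B\,\Td(L)+\frac\beta{\sqrt M}\Td(L_\perp)+\Ts(\sigma^2)+\frac\beta B\Ts(\sigma_\perp^2).
\]
By the choice of $B$, we have $B\Td(L)\le\Td(L)+\sqrt{\beta\Td(L)\Ts(\sigma_\perp^2)}$. The last term above is at most $2\Ts(\sigma^2)$ if $B=\lfloor\beta\rfloor$, and at most $\sqrt{\beta\Td(L)\Ts(\sigma_\perp^2)}$ otherwise. This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: non-convex case}\label{app:nonconvex}

Put $\hat L=L_\perp+L/\beta$ and
\[
B=\Big\lceil\max\Big\{1,\frac{\sigma^2}{M\eps},\sqrt{\frac{\beta\tilde\sigma^2}{M\eps}}\Big\}\Big\rceil .
\]
Let $J\ge0$ be the least integer such that $n=2^J$ satisfies $nB\ge144\beta$. Then $nB\le B+288\beta$. Set
\begin{gather*}
B_l=\big\lceil B\max\{2^{l/2},2^{(3l-J)/2}\}\big\rceil\quad(0\le l\le J),\qquad \eta=\frac{\sqrt\eps}{L+\hat L\sqrt{\beta n/(BM)}},\\
N=\Big\lceil\frac\Delta{\eta\sqrt\eps}\Big\rceil,\qquad T_0=\Big\lceil\beta\log\frac{2(G^2+L^2N^2\eta^2)}\eps\Big\rceil .
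\end{gather*}
As $\eps\le L\Delta$, we have $N\eta\le2\Delta/\sqrt\eps$ and $1\le T_0\lesssim\beta\Lambda$. The sequence $(B_l)$ is non-decreasing and $B_J=nB$. Summing geometric series,
\begin{equation}\label{eq:sums}
\sum_l\frac{4^l}{B_l}\le\frac{4n}B,\qquad\sum_l\frac1{B_l^2}\le\frac2{B^2},\qquad\sum_l\frac{B_l}{2^l}\lesssim B .
\end{equation}

\noindent\textbf{Step 1: one phase.} Condition on the past at the start of a phase of length $N'$. Apply Lemma~\ref{lem:send} to the calls of this phase, with the subspaces of the ball of radius $r$ centered at its first iterate. That iterate is within distance $N\eta$ of $w_0$, so $\Eb\|g_0^i\|^2\le2(G^2+L^2N^2\eta^2)$. By \eqref{eq:contract}, the error $\zeta_0^i:=\D_0^i-g_0^i$ satisfies $\Eb\|\zeta_0^i\|^2\le\eps$.

For $t\ge1$, let $x_t^i$ and $\zeta_t^i$ be the input and the error of the call at step $t$, and let $l=l(t)$. The query points of steps $t$ and $t^-$ are within distance $2^l\eta$, and $l(t^-)\ge l$. By \eqref{eq:noise} and Definition~\ref{def:nonconvex},
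\[
\Eb|x_t^i|_i^2\le4\Big(\hat L^24^l\eta^2+\frac{2\tilde\sigma^2}{B_l}+\mathbf 1_{l=J}\,\Eb\|\zeta_{t^-}^i\|^2\Big).
\]
Here we used that $\D_u^i-g_u^i=\zeta_u^i$ whenever $l(u)=J$.

At most $N'/2^l$ steps $t\ge1$ have level $l$. The error $\zeta_0^i$ enters an input only if $n<N'$. Using item 2 of Lemma~\ref{lem:send} for the other errors of level $J$, we obtain
\[
\Ec\le72\beta N'\sum_l\Big(\frac{\hat L^2\eta^24^l}{B_l}+\frac{2\tilde\sigma^2}{B_l^2}\Big)+\frac{72\beta}{nB}(\Ec+N'\eps)+\Theta .
\]
Our parameters satisfy $\beta\hat L^2\eta^2n/B\le M\eps$, $\beta\tilde\sigma^2/B^2\le M\eps$ and $72\beta/(nB)\le1/2$. With \eqref{eq:sums} and $\Theta=MN'\eps$, this gives $\Ec\le576\Theta+\frac12(\Ec+\Theta)+\Theta$, that is,
\begin{equation}\label{eq:Enc}
\Ec\le1155\,\Theta .
\end{equation}

If $l(t)<J$, then $\D_t^i-g_t^i=(\D_{t^-}^i-g_{t^-}^i)+\zeta_t^i$. Thus $\D_t^i-g_t^i$ is a sum of distinct errors $\zeta_u^i$, and $\zeta_u^i$ occurs only when $u\le t<u+2^{l(u)}$. By item 1 of Lemma~\ref{lem:send}, the errors with $u\ge1$ are orthogonal in $L^2$ to each other, across both steps and clients. They are also orthogonal to the errors with $u=0$. Writing $g_t=\frac1M\sum_ig_t^i$, we get
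\[
\sum_{t<N'}\E\|\D_t-g_t\|^2\le N'\eps+\frac1M\sum_{1\le u<N'}2^{l(u)}\,\Eb\|\zeta_u^i\|^2\le N'\eps+\frac\Ec M\lesssim N'\eps .
\]
Finally, $g_t$ has mean squared error at most $\sigma^2/(MB)\le\eps$ as an estimate of the gradient at its query point.

\medskip\noindent\textbf{Step 2: descent.} From now on index the steps globally, with query points $w_t$. Let $\nu_t=\D_t-\nabla f(w_t)$. Step 1 shows that $\frac1N\sum_t\E\|\nu_t\|^2\lesssim\eps$. The function $f$ is $L$-smooth, so on every sample path
\[
f(w_{t+1})\le f(w_t)-\eta\|\D_t\|+\eta\|\nu_t\|+L\eta^2/2 .
\]
Summing over $t$,
\[
Y:=\frac1N\sum_{t<N}\|\D_t\|\le\frac\Delta{N\eta}+\frac{L\eta}2+\frac1N\sum_{t<N}\|\nu_t\|\le\frac32\sqrt\eps+\frac1N\sum_{t<N}\|\nu_t\| .
\]
Hence $\E Y^2\lesssim\eps$. At least $N/2$ steps satisfy $\|\D_t\|\le2Y$, and the output is uniform among them. Therefore
\[
\E\|\nabla f(w^{\rm out})\|^2\le8\,\E Y^2+\frac4N\sum_{t<N}\E\|\nu_t\|^2\lesssim\eps .
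\]

\noindent\textbf{Step 3: counting rounds.} There are at most $1+N\eta/r\le2\mathsf P$ phases. By \eqref{eq:sums}, \eqref{eq:Enc} and item 3 of Lemma~\ref{lem:send}, a phase takes $O(N'B+\beta\Lambda+Mk\beta\log\beta)$ rounds on average. Since $\sqrt{\beta nB}\lesssim B+\beta$ and $\hat L\le2L$,
\[
NB\le\frac{2\Delta}\eps\Big(LB+\hat L\sqrt{\frac{\beta nB}M}\Big)\lesssim B\,\Td(L)+\frac\beta{\sqrt M}\Td(L_\perp).
\]
It remains to substitute $B\lesssim1+\sigma^2/(M\eps)+\sqrt{\beta\sigma_\perp^2/(M\eps)}$. This proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:biased}}\label{app:biased}

We build a map $\Cc'$ satisfying \textsc{h1} by randomized telescoping \cite{RG,ZHL}. Given $x$, set $e_0=x$. Let $m_j$ be the orthogonal projection of $e_j$ onto the span of a fresh $\Cc(e_j)$, and let $e_{j+1}=e_j-m_j$. Put $E_j=\E\|e_j\|^2$ and $q=1-\delta/2$. Since $\|e_{j+1}\|\le\|e_j-\Cc(e_j)\|$,
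\[
E_j\le(1-\delta)^j\|x\|^2\le q^{2j}\|x\|^2,\qquad\E\|m_j\|^2=E_j-E_{j+1}.
\]

Draw an independent index $\iota$ with $\mathbb P(\iota=j)=(1-q)q^j$ for $j\ge0$. Define $\Cc'(x)=m_\iota/((1-q)q^\iota)$. The series $\sum_j\E\|m_j\|$ converges, so $\E\Cc'(x)=\sum_j\E m_j=x$. Summation by parts gives
\[
\E\|\Cc'(x)\|^2=\sum_{j\ge0}\frac{E_j-E_{j+1}}{(1-q)q^j}=\frac{E_0}{1-q}+\sum_{j\ge1}\frac{E_j}{q^j}\le\frac{1+q}{1-q}\|x\|^2\le\frac4\delta\|x\|^2 .
\]
The vector $\Cc'(x)$ is a scalar multiple of one output of $\Cc$. Computing it takes $\E[\iota+1]=2/\delta$ evaluations on average. Theorem~\ref{thm:main} applies to independent copies of $\Cc'$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We distribute the links of a chain function among the clients, as in \cite{HHY}. The additional observation is that a chain with about $Mk$ links leaves only $k$ directions of high curvature at each client. In the non-convex case we use the following known function.

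\begin{proposition}[{\cite[Lemmas 1--3]{CDHS}}]\label{prop:cdhs}
There are smooth functions $\psi,\Phi:\R\to\R$, bounded together with their first two derivatives, with $\psi=0$ on $(-\infty,1/2]$, such that the following holds for every $N$. The function
\[
\bar f(x)=-\psi(1)\Phi(x_1)+\sum_{j=2}^N\big[\psi(-x_{j-1})\Phi(-x_j)-\psi(x_{j-1})\Phi(x_j)\big]
\]
satisfies $\bar f(0)-\inf\bar f\le12N$, and $\|\nabla\bar f(x)\|>1$ whenever $x_N=0$.
\end{proposition}

Set $\mu=0$ in items 2 and 3. The \emph{error} of a point $x$ is $f(x)-f^*$ in items 1 and 2, and $\|\nabla f(x)\|^2$ in item 3.

\medskip\noindent\textbf{Step 1: chains.} Let $\ell>0$, and let $N\ge2$ be even with $N\le c_0\Td(\ell)$, where $c_0$ is a small absolute constant. We construct $f=\sum_{j=1}^N\varphi_j+\frac\mu2\|\cdot\|^2$ on $\R^N$ with three properties.
\begin{enumerate}
\item[(a)] Each link $\varphi_j$ is $\ell$-smooth, and convex in items 1 and 2. The link $\varphi_1$ depends only on $x_1$. For $j\ge2$, $\varphi_j$ depends only on $(x_{j-1},x_j)$, and its gradient vanishes when both are zero.
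\item[(b)] The bound $R$, or $\Delta$, holds at the starting point $0$.
\item[(c)] Every point supported on the first $N/2$ coordinates has error greater than $2\eps$.
\end{enumerate}

In items 1 and 2, take $\varphi_j=\frac\ell4(x_j-x_{j-1})^2$. Here $x_0=s>0$ is a constant, chosen so that the minimizer $x^*$ has norm $R$.

In item 2, $x^*=(s,\dots,s)$ and $s^2=R^2/N$. If $x_N=0$, the Cauchy--Schwarz inequality gives $f(x)-f^*\ge\ell s^2/(4N)=\ell R^2/(4N^2)$. This implies (c).

In item 1, the optimality conditions show that $x_j^*$ is proportional to $\cosh(\vartheta(N+\frac12-j))$, where $\vartheta>0$ and $\cosh\vartheta=1+\mu/\ell$. In particular $\vartheta\le\sqrt{2\mu/\ell}$ and $e^{-\vartheta}x_j^*\le x_{j+1}^*\le x_j^*$. A point as in (c) therefore has error at least
\[
\frac\mu2\sum_{j>N/2}(x_j^*)^2\ge\frac\mu4e^{-\vartheta N}R^2 .
\]
This implies (c), since $\log(\mu R^2/(8\eps))\ge\frac12\log(\mu R^2/\eps)$.

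In item 3, the $N$ summands $\bar\varphi_j$ in Proposition~\ref{prop:cdhs} are $\ell_0$-smooth for an absolute constant $\ell_0$. Take $\varphi_j(x)=(\ell s^2/\ell_0)\bar\varphi_j(x/s)$ with $s=2\ell_0\sqrt\eps/\ell$. Then $f(0)-\inf f\le48N\ell_0\eps/\ell\le\Delta$, and the error exceeds $4\eps$ when $x_N=0$.

\medskip\noindent\textbf{Step 2: progress.} Give link $j$ to the client $i\equiv j\pmod M$, so that
\[
f_i=M\sum_{j\equiv i}\varphi_j+\frac\mu2\|\cdot\|^2 .
\]
Let $\Cc(x)=\beta x$ with probability $1/\beta$, and $\Cc(x)=0$ otherwise. This compressor satisfies \textsc{h1}.

Let $X_t$ be the largest coordinate known to the server after $t$ rounds, with $X_0=0$. Consecutive links have different owners. By (a) and induction, no client knows a coordinate above $X_t$, except that the owner of link $X_t+1$ may know coordinate $X_t+1$. A further oracle call does not change this. Hence $X_t$ grows by at most one per round, and does so with conditional probability at most $1/\beta$.

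Optional stopping and monotone convergence give $\E X_T\le\E T/\beta$. If $\E T\le\beta N/4$, then $X_T\le N/2$ with probability at least $1/2$. By (c), the expected error then exceeds $\eps$. So accuracy $\eps$ requires $\E T>\beta N/4$.

\medskip\noindent\textbf{Step 3: two instances.} Let $L'\in\{L_\perp,L\}$. The links of one client involve disjoint sets of variables.

In items 1 and 2, take $\ell=L'/(2M)$. Then each $f_i$ is $L'$-smooth, because $\mu\le L'/2$. In item 3, take $\ell=L'/\sqrt{2M}$. Each coordinate lies in at most two links, so
\[
\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2=M\sum_j\|\nabla\varphi_j(x)-\nabla\varphi_j(y)\|^2\le L'^2\|x-y\|^2 .
\]
In all three items $\Td(\ell)=\Td(L')/\sqrt{2M}$. Choosing $C$ large ensures $c_0\Td(\ell)\ge2$.

For $L'=L_\perp$, the subspaces $S_i=\{0\}$ are admissible. Take the largest even $N\le c_0\Td(\ell)$. Step 2 gives $\E T\gtrsim\beta\Td(L_\perp)/\sqrt M$.

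For $L'=L$, take the largest even $N\le\min\{M\lfloor k/2\rfloor,c_0\Td(\ell)\}$. The links of client $i$ involve at most $k$ coordinates; let $S_i$ be their span. Along $S_i^\perp$ only the term $\frac\mu2\|\cdot\|^2$ varies, so $L_\perp\ge\mu$ is a tail constant of order $k$. Step 2 gives $\E T\gtrsim\beta\min\{Mk,\Td(L)/\sqrt M\}$.

The harder of these two instances satisfies \eqref{eq:lower}. \qed

\end{document}
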